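# A Direct Proof of a Corrected Coderivative Formula for Efficient Point Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Yao (2009, Theorem 3.6) state an upper estimate and an exact formula for the Fréchet coderivative of the efficient point multifunction of a parametric vector optimization problem in Banach spaces. We show by polynomial examples that both are false under the printed hypotheses. We then prove the same conclusions after changing two hypotheses. The dominating efficient point must lie near the reference value, and the Lipschitzian choice of feasible points must do at least as well, after scalarization, as the nearby efficient points. The proof consists of two chains of inequalities. The printed hypotheses suffice for the estimate when the outcome space is finite-dimensional and the feasible outcome map has a closed epigraph. They suffice for the exact formula if the problem is also convex.

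*2020 Mathematics Subject Classification:* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases:* Parametric vector optimization, Efficient point multifunction, Fréchet coderivative, Domination property, Counterexample.

## 1. Introduction

Consider real Banach spaces $P,X,Y$, an objective $f:P\times X\to Y$ and a constraint mapping $C:P\rightrightarrows X$. Order $Y$ by a pointed closed convex cone $K$, writing $y\preceq_K y'$ for $y'-y\in K$. We study the *parametric vector optimization problem*

$$\min{}_K\{f(p,x)\mid x\in C(p)\}. \tag{1.1}$$

Its feasible outcome map and its *efficient point multifunction* are

$$F(p):=f(p,C(p)),\qquad \mathcal F(p):=\{y\in F(p)\mid (y-K)\cap F(p)=\{y\}\}.$$

Throughout, we fix $\bar x\in C(\bar p)$ with $\bar y:=f(\bar p,\bar x)\in\mathcal F(\bar p)$. We also fix $y^*\in Y^*$ and put $\varphi:=\langle y^*,f\rangle$.

The sensitivity of $\mathcal F$ was studied through contingent derivatives by Tanino [9] and through limiting coderivatives by Huy, Mordukhovich and Yao [5]. For Fréchet coderivatives, the main theorem of Chuong and Yao [3, Theorem 3.6] makes two assertions, whose terminology is recalled in Section 2.

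**(I)** Suppose that $y^*\in K^*_{up}$, that $\widehat\partial^+\varphi(\bar p,\bar x)\ne\emptyset$, that $f$ is local upper Lipschitzian at $(\bar p,\bar x)$, and that $F$ has the domination property around $\bar p$. Then

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcap_{(p^*,x^*)\in\widehat\partial^+\varphi(\bar p,\bar x)}\big[p^*+\widehat D^*C(\bar p,\bar x)(x^*)\big]. \tag{1.2}$$

**(II)** Suppose also that $f$ is Fréchet differentiable at $(\bar p,\bar x)$ and that $C$ has a local upper Lipschitzian selection there. Then

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\nabla_pf(\bar p,\bar x)^*y^*+\widehat D^*C(\bar p,\bar x)\big(\nabla_xf(\bar p,\bar x)^*y^*\big). \tag{1.3}$$

**Both assertions are false as stated**, so the theorem cannot be proved at its printed strength. Examples 3.3 and 3.4 exhibit two independent failures. We prove (1.2) and (1.3) in arbitrary Banach spaces after replacing the domination and selection hypotheses by conditions (A) and (B) of Section 2. These conditions are sufficient, and neither can be omitted. We do not claim that they are necessary for each individual problem.

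The closest subsequent work is that of Xue, Li, Liao and Yao [11]; see also Xue [10]. As we recall it, [11] obtains formulae of this kind from the order semicontinuity of [5] and from a selection of the mapping $(p,y)\mapsto\{x\in C(p)\mid f(p,x)=y\}$. We have not been able to check its full text, and we claim no priority for the need for such hypotheses. Remark 3.2 shows that they imply ours. Coderivatives of $\mathcal F+K$ are treated in [4] and, for convex problems, in [1]. The scalar model for all these results is due to Mordukhovich, Nam and Yen [8]. Condition (B) is a variant of inner calmness, whose role in calculus is explained by Benko and Mehlitz [2].

The argument in [3] passes through the coderivatives of $\mathcal F+K$, $F+K$ and $F$. It uses a rule for adding a cone, a chain rule, and the smooth variational description of subgradients. Our proof compares the graphs of $\mathcal F$ and $C$ directly and needs none of these. Its one device is that $\langle y^*,\cdot\rangle+\varepsilon\|\cdot\|$ is increasing for small $\varepsilon>0$. This fact underlies inequality (3.2) of [3] and is familiar from conic scalarization [6].

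Section 2 fixes the terminology. Section 3 contains the corrected theorem, its proof and the counterexamples. Section 4 identifies classes of problems in which (I) or (II) does hold.

## 2. Basic Definitions and Preliminaries

Our notation follows [7]. Products carry the sum norm, and $B_\delta(y)$ is a closed ball. For $G:P\rightrightarrows V$ and $(\bar p,\bar v)\in\operatorname{gph}G$, the *Fréchet coderivative* $\widehat D^*G(\bar p,\bar v)(v^*)$ consists of those $u^*\in P^*$ such that, for every $\varepsilon>0$,

$$\langle u^*,p-\bar p\rangle\le\langle v^*,v-\bar v\rangle+\varepsilon(\|p-\bar p\|+\|v-\bar v\|) \tag{2.1}$$

for all $(p,v)\in\operatorname{gph}G$ near $(\bar p,\bar v)$.

The *Fréchet upper subdifferential* $\widehat\partial^+\varphi(\bar z)$ consists of those $z^*$ such that, for every $\varepsilon>0$,

$$\varphi(z)-\varphi(\bar z)\le\langle z^*,z-\bar z\rangle+\varepsilon\|z-\bar z\| \tag{2.2}$$

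for all $z$ near $\bar z$. The *Fréchet subdifferential* is $\widehat\partial\varphi(\bar z):=-\widehat\partial^+(-\varphi)(\bar z)$. A Fréchet derivative of $\varphi$ at $\bar z$ belongs to both sets.

We write $y^*\in K^*_{up}$ if there is $\beta>0$ with

$$\langle y^*,k\rangle\ge\beta\|k\|\qquad\forall k\in K. \tag{2.3}$$

A map $g$ is *local upper Lipschitzian* at $\bar z$ if, for some $L\ge0$, one has $\|g(z)-g(\bar z)\|\le L\|z-\bar z\|$ for all $z$ in its domain near $\bar z$. A *local upper Lipschitzian selection* of $G$ at $(\bar p,\bar v)$ is a map $l$ on $\operatorname{dom}G$ that has this property at $\bar p$ and satisfies $l(\bar p)=\bar v$ and $l(p)\in G(p)$ near $\bar p$. The *domination property* around $\bar p$ means that $F(p)\subset\mathcal F(p)+K$ for all $p$ near $\bar p$. We put $\operatorname{epi}F:=\operatorname{gph}(F+K)$.

The corrected hypotheses are as follows.

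**(A)** For every $\delta>0$, all $(p,x)\in\operatorname{gph}C$ near $(\bar p,\bar x)$ satisfy

$$f(p,x)\in\big(\mathcal F(p)\cap B_\delta(\bar y)\big)+K.$$

**(B)** There is $\ell\ge0$ such that every $(p,y)\in\operatorname{gph}\mathcal F$ near $(\bar p,\bar y)$ admits $x\in C(p)$ with

$$\|x-\bar x\|\le\ell(\|p-\bar p\|+\|y-\bar y\|)\quad\text{and}\quad\varphi(p,x)\le\langle y^*,y\rangle.$$

Each adds a single clause to what [3] assumes. Without the ball $B_\delta(\bar y)$, condition (A) would follow from the domination property. Without its last inequality, condition (B) would follow from the selection hypothesis on $C$.

All the notions above are invariant under translation. In proofs we therefore take $\bar p=0$, $\bar x=0$ and $\bar y=0$.

## 3. Fréchet Coderivatives of $\mathcal F$ in General Problems

**Theorem 3.1.** *The following assertions hold for problem* (1.1).

(i) *If $y^*\in K^*_{up}$, $f$ is local upper Lipschitzian at $(\bar p,\bar x)$, and* (A) *holds, then* (1.2) *holds.*

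(ii) *If* (B) *holds, then*

$$\bigcup_{(p^*,x^*)\in\widehat\partial\varphi(\bar p,\bar x)}\big[p^*+\widehat D^*C(\bar p,\bar x)(x^*)\big]\subset\widehat D^*\mathcal F(\bar p,\bar y)(y^*).$$

(iii) *If $y^*\in K^*_{up}$, $f$ is Fréchet differentiable at $(\bar p,\bar x)$, and* (A) *and* (B) *hold, then* (1.3) *holds.*

*Proof.* Write $r:=\|p\|+\|x\|$.

(i) Let $u^*\in\widehat D^*\mathcal F(0,0)(y^*)$ and $(p^*,x^*)\in\widehat\partial^+\varphi(0,0)$. Choose $L$ with $\|f(p,x)\|\le Lr$ near the origin, and fix $0<\varepsilon\le\beta$. The function $\psi(y):=\langle y^*,y\rangle+\varepsilon\|y\|$ is increasing for $\preceq_K$, because (2.3) gives

$$\psi(y+k)-\psi(y)\ge(\beta-\varepsilon)\|k\|\ge0\qquad\forall k\in K.$$

By (2.1), there is $\delta>0$ such that $\langle u^*,p\rangle-\varepsilon\|p\|\le\psi(e)$ whenever $\|p\|\le\delta$ and $e\in\mathcal F(p)\cap B_\delta(0)$. For $(p,x)\in\operatorname{gph}C$ near the origin, (A) supplies such an $e$ with $e\preceq_K f(p,x)$. Using (2.2) in the last step, we get

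$$\langle u^*,p\rangle-\varepsilon\|p\|\le\psi(e)\le\psi(f(p,x))\le\langle p^*,p\rangle+\langle x^*,x\rangle+(1+L)\varepsilon r.$$

Since $\varepsilon$ is arbitrarily small, $u^*-p^*\in\widehat D^*C(0,0)(x^*)$.

(ii) Let $(p^*,x^*)\in\widehat\partial\varphi(0,0)$, $u^*-p^*\in\widehat D^*C(0,0)(x^*)$ and $\varepsilon>0$. For $(p,y)\in\operatorname{gph}\mathcal F$ near the origin, take $x$ from (B). Then $r\le(1+\ell)(\|p\|+\|y\|)$, so $(p,x)$ is near the origin too. Applying (2.1), the definition of $\widehat\partial\varphi$ and (B) in turn gives

$$\langle u^*,p\rangle\le\langle p^*,p\rangle+\langle x^*,x\rangle+\varepsilon r\le\varphi(p,x)+2\varepsilon r\le\langle y^*,y\rangle+2(1+\ell)\varepsilon(\|p\|+\|y\|).$$

Thus $u^*\in\widehat D^*\mathcal F(0,0)(y^*)$.

(iii) Differentiability makes $f$ local upper Lipschitzian at the origin. Apply (i) and (ii) with $(p^*,x^*)=\nabla f(0,0)^*y^*$. ∎

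**Remark 3.2.** (a) The multifunction $\mathcal F$ is *order semicontinuous* at $(\bar p,\bar y)$ if, whenever $y_n\in\mathcal F(p_n)+K$ and $(p_n,y_n)\to(\bar p,\bar y)$, there are $e_n\in\mathcal F(p_n)$ with $e_n\preceq_K y_n$ and a subsequence of $(e_n)$ tending to $\bar y$. Together with the domination property and continuity of $f$ at $(\bar p,\bar x)$, this implies (A). Indeed, a sequence $(p_n,x_n)$ violating (A) would violate order semicontinuity with $y_n=f(p_n,x_n)$.

(b) Condition (B) holds if the mapping $(p,y)\mapsto\{x\in C(p)\mid f(p,x)=y\}$, restricted to $\operatorname{gph}\mathcal F$, has a local upper Lipschitzian selection at $((\bar p,\bar y),\bar x)$. It also holds if $C$ has such a selection $l$ at $(\bar p,\bar x)$ with $l(p)$ minimizing $\varphi(p,\cdot)$ over $C(p)$. The latter is the type of hypothesis used in [8].

(c) The proof of (i) uses no property of $\mathcal F$ other than (A). If $\mathcal F$ is replaced by $\mathcal F+K$, then (A) follows from the hypotheses of (I) by taking $e=f(p,x)$. Those hypotheses therefore do give (1.2) with $\mathcal F+K$ on the left; compare [4].

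The next two examples satisfy every hypothesis of (I) and (II). In both, the reference points are the origins and $l\equiv0$ is a selection of $C$.

**Example 3.3** (failure of (I)). Let $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $y^*=1$, and

$$f(p,x):=x,\qquad C(p):=\{x\mid x+p^2x^2=0\}.$$

Then $F(0)=\{0\}$ and $F(p)=\{0,-p^{-2}\}$ for $p\neq0$. The domination property holds, with $\mathcal F(0)=\{0\}$ and $\mathcal F(p)=\{-p^{-2}\}$ for $p\neq0$.

The origin is isolated in $\operatorname{gph}\mathcal F$, while $\operatorname{gph}C$ coincides near the origin with the $p$-axis. Hence

$$\widehat D^*\mathcal F(0,0)(1)=\mathbb R,\qquad\widehat D^*C(0,0)(1)=\{0\}.$$

As $\nabla f=(0,1)$, both (1.2) and (1.3) would read $\mathbb R\subset\{0\}$. Condition (B) holds here, so (A) cannot be replaced by the domination property.

**Example 3.4** (failure of (II) although (1.2) holds). Let $P=X=\mathbb R$, $Y=\mathbb R^2$ with the Euclidean norm, $K=\mathbb R^2_+$, $y^*=(1,2)$, and

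$$f(p,x):=(x^3,-x^3),\qquad C(p):=[-1,1].$$

Every feasible outcome is efficient:

$$F(p)=\mathcal F(p)=\{(t,-t)\mid |t|\le1\}.$$

So the domination property and (A) hold. Since $\nabla f(0,0)=0$ and the origin is interior to $\operatorname{gph}C$, the right side of (1.3) is $\{0\}$.

At $p=0$ and $y=(t,-t)$ with $t>0$, inequality (2.1) for $\mathcal F$ reads $0\le-t+\varepsilon\sqrt2\,t$. This fails for $\varepsilon<1/\sqrt2$, so the left side of (1.3) is empty. Thus (B) cannot be replaced by the selection hypothesis on $C$.

These examples correspond to two gaps in [3]. In its Proposition 3.1, an inequality proved for $y$ near $\bar y$ is used whenever $y+k$ is near $\bar y$. In its Proposition 3.3, a sequence realizing an upper limit is assumed to lie on the given selection.

The constraint function in Example 3.3 is smooth with nonzero gradient at the origin. That example therefore also contradicts Theorems 4.1 and 4.2 of [3].

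## 4. Fréchet Coderivatives of $\mathcal F$ in Special Classes of Problems

In the theorems of this section we assume the following part of the hypotheses of (I).

**(H)** $y^*\in K^*_{up}$, $f$ is local upper Lipschitzian at $(\bar p,\bar x)$, and $F$ has the domination property around $\bar p$.

Suppose that (H) holds and (A) fails for some $\delta>0$ along a sequence $(p_n,x_n)\to(0,0)$ in $\operatorname{gph}C$. Then $f(p_n,x_n)\to0$. Applying the domination property to $f(p_n,x_n)$ gives, for large $n$,

$$e_n\in\mathcal F(p_n),\quad k_n\in K,\qquad\|e_n\|>\delta,\qquad e_n+k_n\to0. \tag{4.1}$$

To verify (A), it is therefore enough to exclude (4.1).

### 4.1. Problems with a closed epigraph

**Theorem 4.1.** *Assume* (H). *Let $Y$ be reflexive, and let $\operatorname{epi}F$ be sequentially closed for the norm topology of $P$ and the weak topology of $Y$. Then* (A) *and* (1.2) *hold. In particular,* (I) *is true when $\dim Y<\infty$ and $\operatorname{epi}F$ is closed.*

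*Proof.* In (4.1) we have $\|k_n\|\ge\delta/2$ for large $n$. Put $k_n':=\delta k_n/(2\|k_n\|)$, so that $k_n-k_n'\in K$ and

$$e_n+k_n-k_n'\in F(p_n)+K.$$

A subsequence of $(k_n')$ converges weakly to some $k\in K$. By (2.3), $\langle y^*,k\rangle\ge\beta\delta/2$, so $k\ne0$.

Closedness gives $-k=v+k''$ with $v\in F(0)$ and $k''\in K$. Then $v\in-K$, and the efficiency of $0$ forces $v=0$. Hence $k\in K\cap(-K)=\{0\}$, a contradiction. So (A) holds, and Theorem 3.1(i) applies. ∎

### 4.2. Convex problems

Call (1.1) *convex* if $\operatorname{gph}C$ is convex and

$$f(tz+(1-t)z')\preceq_K tf(z)+(1-t)f(z')\qquad\forall z,z'\in P\times X,\ t\in[0,1].$$

For such problems no selection is needed.

**Theorem 4.2.** *Assume* (H). *Let* (1.1) *be convex, $Y$ reflexive, $\operatorname{epi}F$ closed, and $f$ Fréchet differentiable at $(\bar p,\bar x)$. Then* (1.3) *holds.*

*Proof.* The set $\operatorname{epi}F$ is closed and convex, hence weakly closed. Theorem 4.1 gives the inclusion "$\subset$".

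Conversely, let $(p^*,x^*)=\nabla\varphi(0,0)$ and $u^*-p^*\in\widehat D^*C(0,0)(x^*)$. Given $(p,x)\in\operatorname{gph}C$, apply (2.1) at $(tp,tx)$ for small $t>0$, divide by $t$, and let $\varepsilon\downarrow0$. Since $\varphi$ is convex, we obtain

$$\langle u^*,p\rangle\le\langle p^*,p\rangle+\langle x^*,x\rangle\le\varphi(p,x).$$

Thus $\langle u^*,p\rangle\le\langle y^*,y\rangle$ on $\operatorname{gph}F\supset\operatorname{gph}\mathcal F$, and $u^*\in\widehat D^*\mathcal F(0,0)(y^*)$. ∎

### 4.3. Problems with compact constraints

**Theorem 4.3.** *Assume* (H). *Let $f$ be continuous, and suppose that every sequence $x_n\in C(p_n)$ with $p_n\to\bar p$ has a subsequence converging to a point of $C(\bar p)$.*

(i) *Condition* (A) *and the estimate* (1.2) *hold.*

(ii) *Suppose also that $\bar x$ is the only point of $C(\bar p)$ with $f(\bar p,\bar x)=\bar y$, that $f$ is Fréchet differentiable at $(\bar p,\bar x)$, and that $\|\nabla_xf(\bar p,\bar x)v\|\ge c\|v\|$ for some $c>0$ and all $v\in X$. Then* (B) *and* (1.3) *hold.*

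*Proof.* (i) In (4.1), write $e_n=f(p_n,x_n')$ with $x_n'\in C(p_n)$. A subsequence of $(e_n)$ converges to some $e\in F(0)$. Then $e\in-K$ and $\|e\|\ge\delta$, contrary to the efficiency of $0$. So (A) holds, and Theorem 3.1(i) applies.

(ii) For $(p,y)\in\operatorname{gph}\mathcal F$, choose $x\in C(p)$ with $f(p,x)=y$. By compactness, continuity and uniqueness, $x\to0$ as $(p,y)\to(0,0)$. Near the origin, differentiability therefore gives

$$c\|x\|\le\|y\|+\|\nabla_pf(0,0)\|\,\|p\|+\tfrac c2(\|p\|+\|x\|).$$

Moving $\frac c2\|x\|$ to the left proves (B). Now apply Theorem 3.1(iii). ∎

Our last example adapts a classical duality gap construction. It shows that closedness of $\operatorname{epi}F$ in Theorems 4.1 and 4.2 cannot be replaced by closedness of $\operatorname{gph}C$.

**Example 4.4.** Let $P=Y=\mathbb R$, $X=\mathbb R^2$, $K=\mathbb R_+$, $y^*=1$ and $f(p,x):=x_1$. Take the origins as reference points, and put

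$$\operatorname{gph}C:=\{(p,x_1,x_2)\mid p\ge0,\ x_2\ge0,\ x_1^2\le px_2,\ x_1\ge-1\}.$$

This set is the intersection of a rotated second-order cone with a half-space, so it is closed and convex. We have $F(0)=\{0\}$, $F(p)=[-1,\infty)$ for $p>0$, and $F(p)=\emptyset$ for $p<0$. All hypotheses of (I) and (II) hold, with $l\equiv0$.

The origin is isolated in $\operatorname{gph}\mathcal F$, so the left side of (1.2) is $\mathbb R$. By convexity, any $u^*$ in the right side satisfies $u^*p\le x_1$ on all of $\operatorname{gph}C$. The points $(p,-1,1/p)$ with $p\downarrow0$ rule this out, so the right side is empty.
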